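\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Px}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\bm\tau}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\quad}

\title{Nash Equilibrium and Retirement Waves under a\\
Peer-Benchmarked Shortfall Risk Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a game among $n$ heterogeneous investors in a complete Black--Scholes market. Each chooses a portfolio, consumption and an irreversible retirement time. Each pays for her largest shortfall against a benchmark built from an index and her peers' cumulative trading gains and wages, at a unit cost that may rise at retirement. Under discounting and nondegeneracy conditions and explicit upper bounds on wages, we characterize all open-loop Nash equilibria. A pure-strategy equilibrium exists for all initial wealths if the matrix of peer weights has spectral radius below one, and none exists if the radius equals one. The main step shows that the extremal equilibria of a dual stopping game with state reflection depend continuously on the Lagrange multipliers. When the index is absent, discount rates agree and nobody starts above her benchmark, we obtain a dichotomy. If shortfall costs do not change at retirement, the equilibrium is unique and peers do not affect retirement. If they rise, there is an open set of heterogeneous populations in which \emph{every} equilibrium has all investors retire at the same instant. For uniformly weighted peers who differ only in risk aversion, we find the exact peer weight beyond which simultaneous retirement is unavoidable. The sale of risky assets at a common retirement date is amplified by an explicit network multiplier.

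\medskip\noindent\emph{Key words:} Nash equilibrium, relaxed benchmark tracking, early retirement, stopping game, herding.
\end{abstract}

\section{Introduction}
An investor who judges her savings against a benchmark cares about how far behind it she has ever fallen. The relaxed tracking framework of \citet{BLY21,BHY26} captures this concern by charging for each new record shortfall. \citet{BHZ26}, henceforth BHZ, combine it with an early retirement option of the kind studied by \citet{FP07}. In their model a unit of shortfall costs $\alpha$ during working life and $\beta\ge\alpha$ afterwards. There is one investor and the benchmark is exogenous. The first question that BHZ leave open is how heterogeneous investors of this kind interact in equilibrium, and whether herding or amplification results.

We answer this question for investors who benchmark one another at given asset prices. Investor $i$ tracks an index plus a weighted sum, with weights $w_{ij}$, of her peers' cumulative trading gains and wages. This is a nonzero-sum game of combined control and stopping, with common noise and a running maximum in every payoff. Payoffs are not concave, and a best response faces a path-dependent benchmark. A change in one retirement plan also moves the other investors' budgets, so the usual order-theoretic existence arguments do not apply directly.

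Our results hold under the assumptions of Section~\ref{sec:model}, which include a wage bound that is absent from BHZ.
First, all Nash equilibria are described by a dual stopping game and $n$ scalar budget equations (Theorem~\ref{th:duality}).
Second, a pure-strategy equilibrium exists for arbitrary heterogeneity and initial wealths whenever $(w_{ij})$ has spectral radius below one, and none exists at radius one (Theorem~\ref{th:exist}).
Third, the cost gap $\beta-\alpha$ produces herding. Two investors who track each other, share their other peers, start at their benchmarks and differ only slightly in risk aversion retire together in every equilibrium (Theorem~\ref{th:lock}).
Fourth, the game is explicitly solvable when the index is absent, discount rates agree and initial surpluses are zero. Without a cost gap, peers then have no effect on retirement. With a gap, a whole heterogeneous population can be forced to retire at once (Theorem~\ref{th:dichotomy}). We locate this transition exactly for uniform weights and heterogeneous risk aversion (Theorem~\ref{th:critical}), and we compute the accompanying sale of risky assets (Corollary~\ref{cor:sale}).

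Portfolio games with relative performance have been solved by \citet{ET15}, \citet{LZ19} and \citet{LS20}, without stopping or running maxima. The closest model is the mean field tracking game of \citet{BHY25}. It has idiosyncratic noise and no consumption, labor or retirement, and it yields approximate equilibria for large $n$. We know of no earlier existence theorem for exact equilibria in a portfolio game with shortfall costs and endogenous retirement.

Pure stopping games with complementarities are treated by \citet{CDL17}, who use the lattice methods of \citet{Top79}; see also \citet{Nutz18} and \citet{FP25}. Simultaneous exits occur in the synchronization games of \citet{deP09} and \citet{AY26} and in the collective search model of \citet{CUY23}. In particular, \citet{AY26} obtain exit waves in a refined Markov-perfect equilibrium. Players in these models have no portfolio or budget constraint. In our game nobody's wage or leisure depends on who else works, so the complementarity has to be derived from optimal shortfall management. Our herding results use no equilibrium refinement.

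The proof has three parts. We first solve the best-response problem against arbitrary peers. We use the reflected dual process of BHZ, a decreasing multiplier in the sense of \citet{HP93}, together with the reduction to optimal stopping of \citet{KW00}. Since no PDE is available, we build the optimal surplus by a projection argument in the spirit of the Az\'ema--Yor balayage formula \citep[Chapter VI]{RY99}. Next, for fixed multipliers, the dual game is supermodular and has an earliest and a latest equilibrium. Extremal equilibria of supermodular games can jump with the parameters, and this would prevent us from solving the budget equations. The third part rules out such jumps: the Brownian path undoes a small change of the multipliers in a short time. This use of translation invariance recalls \citet{FrP00}, who use it to prove uniqueness in a different game.

Section~\ref{sec:model} sets up the game and Section~\ref{sec:dual} analyzes its dual. Section~\ref{sec:eq} contains the general equilibrium theorems, Section~\ref{sec:ex} the explicit solutions, and Section~\ref{sec:conc} some open questions. All proofs are in the Electronic Companion.

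\section{Problem Formulation}\label{sec:model}
Let $W$ be the canonical $d$-dimensional Brownian motion, with augmented filtration $(\F_t)$. The interest rate is zero. There are $d$ risky assets with return vector $\mu\ne0$ and invertible volatility matrix $\sigma$. Set
\[
\vartheta:=\sigma^{-1}\mu,\qquad \xi:=|\vartheta|^2/2,\qquad
\hat W_t:=W_t+\vartheta t,\qquad H_t:=e^{-\vartheta^\top W_t-\xi t}.
\]
The index satisfies $dZ_t=\mu_ZZ_tdt+\sigma_ZZ_t\gamma^\top dW_t$ with $Z_0=z\ge0$ and $|\gamma|=1$. Write $\mu_X:=\mu_Z-\sigma_Z\gamma^\top\vartheta$.

Investor $i\in\{1,\dots,n\}$ has discount rate $\rho_i$ (including mortality), utility $U_i(c)=c^{p_i}/p_i$ with $p_i<1$, $p_i\neq0$, and shortfall costs $0<\alpha_i\le\beta_i$. While working she earns the wage $r^i_t=r_i+\hat r_iZ_t$ and gives up leisure worth $\ell^i_t=\ell_i+\hat\ell_iZ_t$, where $r_i,\ell_i>0$ and $\hat r_i,\hat\ell_i\ge0$. A \emph{strategy} consists of a stopping time $\tau_i\in[0,\infty]$ and progressively measurable processes $\theta^i\in\mathbb R^d$ and $c^i\ge0$ with $\int_0^t(|\theta^i_s|^2+c^i_s)ds<\infty$ a.s. for all $t$. Her cumulative earnings, wealth and benchmark are
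\begin{gather*}
G^i_t:=\int_0^t(\theta^i_s)^\top\sigma\,d\hat W_s+\int_0^{t\wedge\tau_i}r^i_s\,ds,\qquad
V^i_t:=V^i_0+G^i_t-\int_0^tc^i_s\,ds,\\
B^i_t:=B^i_0+\lambda_i(Z_t-z)+\sum_jw_{ij}G^j_t .
\end{gather*}
Here $V_0^i$ and $B_0^i$ are arbitrary constants, $\lambda_i\ge0$, and $\bw=(w_{ij})$ is a nonnegative matrix with zero diagonal. Peers thus enter the benchmark on a total-return basis, before their withdrawals. The largest shortfall is $A^i_t:=0\vee\sup_{s\le t}(B^i_s-V^i_s)$. With $\kappa^i_t:=\alpha_i\one_{\{t\le\tau_i\}}+\beta_i\one_{\{t>\tau_i\}}$, the payoff is
\begin{equation}\label{eq:J}
J_i:=\E\Big[\int_0^\infty e^{-\rho_it}\big(U_i(c^i_t)-\ell^i_t\one_{\{t<\tau_i\}}\big)dt-\int_0^\infty e^{-\rho_it}\kappa^i_t\,dA^i_t\Big].
\end{equation}
We omit the constant $\alpha_iA^i_0$, and set $J_i=-\infty$ if the expected shortfall cost is infinite. A \emph{Nash equilibrium} is a strategy profile in which each strategy maximizes $J_i$ given the others' processes and stopping times. Equilibria are therefore open-loop and pure. The case $n=1$, $B^1=Z$ is the model of BHZ, with pathwise integrability of controls in place of integrability in mean.

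Let $q_i:=1/(1-p_i)$ and $\delta_i:=\rho_i-\xi(q_i-1)$. Throughout the paper we assume, for every $i$:
\begin{itemize}
\item[$(\bm A_\rho)$] $\rho_i>0$ and $\delta_i>0$. If $z>0$, then $\rho_i>\mu_Z$.
\item[$(\bm A_Z)$] If $z>0$, then $\sigma_Z\gamma$ and $\vartheta$ are linearly independent, $\lambda_i\mu_X>0$, and $\hat r_i\le\lambda_i\mu_X$.
\item[$(\bm A_r)$] $r_i\le(\rho_i+\xi)\,\alpha_i^{-q_i}/\delta_i$.
\end{itemize}

The surplus $X^i:=V^i-B^i+A^i$ starts at $x_i:=(V^i_0-B^i_0)^+$ and is reflected at zero:
\begin{equation}\label{eq:X}
dX^i_t=(\pi^i_t)^\top d\hat W_t-\big(c^i_t+b^i_t-r^i_t\one_{\{t<\tau_i\}}\big)dt+dA^i_t,
\end{equation}
where
\begin{equation}\label{eq:pib}
\pi^i:=\sigma^\top\Big(\theta^i-\sum_jw_{ij}\theta^j\Big)-\lambda_i\sigma_ZZ\gamma,\qquad
b^i_t:=\lambda_i\mu_XZ_t+\sum_jw_{ij}r^j_t\one_{\{t<\tau_j\}} .
\end{equation}

\begin{remark}
The first two assumptions correspond to those of BHZ. The third holds for the baseline parameters of their Section 5.1. It says that
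\begin{equation}\label{eq:phi}
\phi_i(y):=\frac{y^{-q_i}-\alpha_i^{-q_i}}{q_i\delta_i}-\frac{r_i}{\rho_i+\xi}\ln\frac{\alpha_i}{y}
\end{equation}
decreases strictly from $+\infty$ to $0$ on $(0,\alpha_i]$. This is the surplus that reflection at $\alpha_i$ prescribes to an investor who has no benchmark and never retires. If $(\bm A_r)$ fails, it is negative near $\alpha_i$ and hence infeasible. We prove all the duality statements that we use.
\end{remark}

\section{The Dual Game with State Reflection}\label{sec:dual}

\subsection{The Dual Stopping Problem of One Investor}
Fix investor $i$ and her peers' strategies, and drop the index $i$. Define
\[
\eta_t:=e^{\rho t}H_t,\qquad M_t:=\max_{s\le t}\eta_s,\qquad R_t:=\eta_t/M_t,\qquad S(a):=\inf\{t\ge0;\ \eta_t>a\}.
\]
For a multiplier $y\in(0,\alpha]$ and a stopping time $\tau$, let
\[
D_t:=y\wedge\frac{\alpha}{M_t},\qquad Y_t:=D_t\eta_t,\qquad
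D^\tau_t:=D_{t\wedge\tau}\wedge\frac{\beta}{M_t},\qquad Y^\tau_t:=D^\tau_t\eta_t .
\]
The process $Y$ is reflected at $\alpha$, with reflection term $L_t:=\alpha\ln^+(yM_t/\alpha)=-\int_0^t\eta_s\,dD_s$. The process $Y^\tau$ is the reflected dual process of BHZ. It equals $Y$ up to $\tau$ and is reflected at $\beta$ afterwards. We call $\tau$ \emph{regular} if $\alpha=\beta$, or if $Y_\tau<\alpha$ a.s. on $\{\tau<\infty\}$.

With $\tilde U(y):=\frac{1-p}{p}y^{1-q}$, the dual payoff is
\[
\tilde J(y,\tau):=\E\int_0^\infty e^{-\rho t}\big(\tilde U(Y^\tau_t)-b_tY^\tau_t+(r_tY_t-\ell_t)\one_{\{t<\tau\}}\big)dt .
\]
The candidate surplus is the price of net spending until the next reflection:
\begin{equation}\label{eq:cand}
X^{y,\tau}_t:=\frac1{H_t}\E\Big[\int_t^{\varsigma_t}H_sf_s\,ds\,\Big|\,\F_t\Big],\qquad \chi(y,\tau):=X_0^{y,\tau},
\end{equation}
where $f_s:=(Y^\tau_s)^{-q}+b_s-r_s\one_{\{s<\tau\}}$ and $\varsigma_t:=\inf\{s\ge t;\ D^\tau_s<D^\tau_t\}$.

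\begin{lemma}\label{lem:budget}
Let $y\in(0,\alpha]$.
\begin{itemize}
\item[(i)] Every strategy with retirement time $\tau$ satisfies $J\le xy+\tilde J(y,\tau)$.
\item[(ii)] Let $\tau$ be regular. Then $X^{y,\tau}\ge\phi(Y^\tau\wedge\alpha)\geq0$. If $x=\chi(y,\tau)$, there is a process $\pi^{y,\tau}$ such that $\pi=\pi^{y,\tau}$ and $c=(Y^\tau)^{-q}$ give $X=X^{y,\tau}$ and equality in (i). The resulting $A$ increases only when $\eta=M$.
\item[(iii)] Let $\tau$ be regular. Then $\chi(y,\tau)=0$ if and only if $y=\alpha$. Moreover, $\chi$ is continuous at $(y,\tau)$ under convergence of $y$ and convergence in probability of all $n$ retirement times.
\end{itemize}
\end{lemma}

Let $\Theta_T\omega:=\omega_{T+\cdot}-\omega_T$ denote the shift. We define the \emph{reserve} as the optional process $\Gamma$ that satisfies, at finite stopping times $T$,
\begin{equation}\label{eq:Gamma}
\Gamma_T=g+\E\Big[\int_T^{T+S(\beta/\alpha)\circ\Theta_T}\frac{H_t}{H_T}\,b_t\,dt\,\Big|\,\F_T\Big],\qquad g:=\frac{\alpha^{-q}-\beta^{-q}}{q\delta}.
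\end{equation}
It is the surplus that a retiree holds at marginal utility $\alpha$, where a worker holds none.

\begin{lemma}\label{lem:rep}
Define the continuous, non-adapted process
\[
K_t:=\int_0^te^{-\rho s}(r_sY_s-\ell_s)ds+\int_0^y\one_{\{S(\alpha/u)<t\}}\,\Xi(u)\,du,\qquad
\Xi(u):=\int_{S(\alpha/u)}^{S(\beta/u)}H_s\big((u\eta_s)^{-q}+b_s\big)ds .
\]
Its total variation has an integrable bound that is independent of $y$ and of the peers' strategies. For every stopping time $\tau$,
\begin{equation}\label{eq:rep}
\tilde J(y,\tau)-\tilde J(y,0)=\E[K_\tau]=\E\int_0^\tau e^{-\rho t}\big((r_tY_t-\ell_t)\,dt+\Gamma_t\,dL_t\big).
\end{equation}
\end{lemma}

Formula \eqref{eq:rep} shows where the interaction comes from. Staying at work saves the reserve at each reflection, and the reserve includes wages that peers have yet to earn. If $\alpha=\beta$, the reserve is zero.

\subsection{Structural Properties of Dual Equilibria}
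For a profile $\bt=(\tau_1,\dots,\tau_n)$, let $\mathcal B_i(y_i,\bt)$ be the set of maximizers of $\tilde J_i(y_i,\cdot)$. It depends on $\bt$ only through $b^i$. We call $\bt$ a \emph{dual equilibrium} at $\by\in\prod_i(0,\alpha_i]$ if $\tau_i\in\mathcal B_i(y_i,\bt)$ for all $i$.

\begin{lemma}\label{lem:BR}
\begin{itemize}
\item[(i)] The set $\mathcal B_i(y_i,\bt)$ has a least element $\Phi^-_i(y_i,\bt)$ and a greatest element $\Phi^+_i(y_i,\bt)$. Both are nondecreasing in $(y_i,\bt)$. The graph of $\mathcal B_i$ is closed under a.s. convergence.
\item[(ii)] If $\alpha_i<\beta_i$, there is $h^*_i<1$ such that $Y^i_\tau\le h^*_i\alpha_i$ a.s. on $\{\tau<\infty\}$ for every $\tau\in\mathcal B_i(y_i,\bt)$. The constant does not depend on $(y_i,\bt,\bw)$, and depends on $p_i$ only through a positive lower bound on $g_i$. In particular, all dual best responses are regular.
\end{itemize}
\end{lemma}

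The next theorem is what allows us to solve the budget equations. Let $\bar\rho:=\max_i\rho_i$ and
\[
\zeta_\varepsilon:=\inf\{t\ge0;\ Z_t=z,\ e^{\bar\rho t}H_t\le e^{-\varepsilon}\}.
\]

\begin{theorem}\label{th:cont}
For every $\by$ there are an earliest dual equilibrium $\bt^-(\by)$ and a latest dual equilibrium $\bt^+(\by)$. Both are nondecreasing in $\by$ and continuous in probability. More precisely, if $\max_j|\ln(y_j/y'_j)|\le\varepsilon$, then
\begin{equation}\label{eq:modulus}
\E\big|e^{-\tau^\pm_i(\by)}-e^{-\tau^\pm_i(\by')}\big|\le1-\E[e^{-\zeta_\varepsilon}],
\end{equation}
and $\zeta_\varepsilon\to0$ a.s. as $\varepsilon\downarrow0$.
\end{theorem}

The bound \eqref{eq:modulus} involves neither the peer weights nor the number of investors.

\section{Duality Theorem and Nash Equilibrium}\label{sec:eq}
We now return to the original game. Write $\chi_i(y_i,\bt)$ for the quantity \eqref{eq:cand} of investor $i$ under the profile $\bt$.

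\begin{theorem}[Duality Theorem]\label{th:duality}
Let $(\bm A_\rho)$, $(\bm A_Z)$ and $(\bm A_r)$ hold. A profile $(\tau_i,\theta^i,c^i)_{i\le n}$ is a Nash equilibrium if and only if there is $\by\in\prod_i(0,\alpha_i]$ such that
\begin{itemize}
\item[(a)] $\bt$ is a dual equilibrium at $\by$;
\item[(b)] $\chi_i(y_i,\bt)=x_i$ for every $i$;
\item[(c)] for every $i$, $c^i=(Y^{i,\tau_i})^{-q_i}$ and $\pi^i$ in \eqref{eq:pib} is the process of Lemma~\ref{lem:budget}(ii), $dt\otimes d\Px$-a.e.
\end{itemize}
In that case $J_i=x_iy_i+\tilde J_i(y_i,\tau_i)$.
\end{theorem}

\begin{theorem}[Existence]\label{th:exist}
Let $(\bm A_\rho)$, $(\bm A_Z)$ and $(\bm A_r)$ hold, and let the initial wealths and benchmarks be arbitrary.
\begin{itemize}
\item[(i)] If $I-\bw$ is invertible, and in particular if $\bw$ has spectral radius below one, a pure-strategy Nash equilibrium exists.
\item[(ii)] If $\bw$ has spectral radius one, no pure-strategy Nash equilibrium exists.
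\end{itemize}
\end{theorem}

Part (ii) covers the case in which everyone tracks the full average of her peers. To state the herding result, let $T_h:=\inf\{t\ge0;\ R_t\le h\}$ and $m:=1+\rho/\xi$, and define
\begin{equation}\label{eq:psi}
\psi(h):=\E\int_0^{T_h\wedge S(\beta/\alpha)}H_t\,dt
=\frac{1-(\alpha/\beta)^{\nu(h)}}{\rho+\xi}\Big(\frac1{\nu(h)}+\ln h\Big),\qquad \nu(h):=\frac{m}{h^{-m}-1}.
\end{equation}
The closed form holds for $0<h<1$. The function $\psi$ is bounded and nonincreasing on $[0,1]$, and it is positive on $[0,1)$ exactly when $\alpha<\beta$.

\begin{theorem}[Herding]\label{th:lock}
Let $(\bm A_\rho)$, $(\bm A_Z)$ and $(\bm A_r)$ hold. Suppose that investors $i\ne j$ share the parameters $(\rho,\alpha,\beta,r,\hat r,\ell,\hat\ell,\lambda)$, that $\alpha<\beta$, and that $w_{ik}=w_{jk}$ for $k\ne i,j$. Take any Nash equilibrium and any $h<1$ such that $Y^j_{\tau_j}\le h\alpha$ a.s. on $\{\tau_j<\infty\}$. The choice $h=h_j^*$ is always allowed. If
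\begin{equation}\label{eq:lock}
g_j-g_i<w_{ij}\,r\,\psi(h),
\end{equation}
then $\tau_j\le\tau_i$ a.s. on the event that $X^i_t=0$ for some $t\le\tau_i$.
\end{theorem}

If $w_{ij},w_{ji}>0$ and $p_i$ is close to $p_j$, then \eqref{eq:lock} holds in both directions. Whatever their initial wealths, the two investors then have $\tau_i=\tau_j$ whenever both reach zero surplus while working. If $x_i=x_j=0$, this happens almost surely.

\section{Explicit Examples}\label{sec:ex}
In this section $n\ge2$, $z=0$, $\rho_i=\rho$ and $x_i=0$ for all $i$, and $\bw$ has spectral radius below one. The condition $x_i=0$ holds, for instance, when each benchmark starts at its owner's initial wealth. By Theorem~\ref{th:duality} and Lemma~\ref{lem:budget}(iii), Nash equilibria then correspond one-to-one to dual equilibria at $\by=(\alpha_1,\dots,\alpha_n)$. We identify an equilibrium with its retirement times. Note that $Y^i=\alpha_iR$, with the same process $R$ for all investors.

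\subsection{Example with General Heterogeneity}
Let $\hat h_i:=\min\{1,\ell_i/(\alpha_ir_i)\}$ and
\[
F_i(h):=\frac1{\rho+\xi}\Big[\Big(\frac{\ell_i}{\alpha_ih}-\frac{\rho\,r_i}{\rho+\xi}\Big)(1-h^m)+r_i\ln h\Big].
\]
This function appears in the single-investor example of BHZ. It decreases strictly on $(0,\hat h_i]$ from $+\infty$ to $F_i(\hat h_i)\le0$. We write $F_i^{-1}:[0,\infty)\to(0,\hat h_i]$ for its inverse.

\begin{theorem}\label{th:threshold}
In the setting of this section, $(T_{h_1},\dots,T_{h_n})$ is an equilibrium if and only if, for every $i$, $0<h_i\le\hat h_i$ and
\begin{equation}\label{eq:thr}
g_i+\sum_{j:\,h_j<h_i}w_{ij}r_j\psi_i(h_j)\ \le\ F_i(h_i)\ \le\ g_i+\sum_{j:\,h_j\le h_i}w_{ij}r_j\psi_i(h_j).
\end{equation}
The earliest and the latest of all equilibria have this form. For every investor, the earliest is the best equilibrium and the latest is the worst.
\end{theorem}

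For an investor who retires alone, \eqref{eq:thr} is a smooth-fit equation.\footnote{Without peers it gives $h_i=F_i^{-1}(g_i)$, which is below one whenever $\alpha_i<\beta_i$. This differs from Lemma 5.1(i) of BHZ, where the candidate $P\equiv0$ meets the Neumann condition only if $\alpha=\beta$.} When she retires together with her peers it becomes a pair of inequalities, and these can absorb differences between investors. The next theorem concerns all equilibria, whether or not they are of threshold form.

\begin{theorem}[Dichotomy]\label{th:dichotomy}
Consider the setting of this section.
\begin{itemize}
\item[(i)] If $\alpha_i=\beta_i$ for all $i$, the equilibrium is unique, with $h_i=F_i^{-1}(0)$ for every $\bw$. Investors $i$ and $j$ retire at the same positive time only if $\ell_i/(\alpha_ir_i)=\ell_j/(\alpha_jr_j)$.
\item[(ii)] Let the investors be identical, with $\alpha<\beta$ and $w_{ij}=w/(n-1)$ for $i\ne j$, where $0<w<1$. Common retirement at $T_h$ is an equilibrium if and only if $g\le F(h)\le g+wr\psi(h)$. This holds for a continuum of $h$. It holds for any sufficiently small $h$ once $\beta$ is large enough.
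\item[(iii)] Each population in (ii) has a neighborhood in the parameters $(p_i,\alpha_i,\beta_i,r_i,\ell_i,w_{ij})$ with the following property. At every point of it that satisfies the standing assumptions, every equilibrium has $0<\tau_1=\dots=\tau_n<\infty$ a.s.
\end{itemize}
\end{theorem}

\subsection{Example with Heterogeneous Risk Aversion}
Suppose now that the investors differ only in $p_i$, that $\alpha<\beta$, and that $w_{ij}=w/(n-1)$ for $i\ne j$, with $0\le w<1$. Assume that $g_1>\dots>g_n$. For any $w\ge0$ put $\omega:=wr/(n-1)$, define $h_1,\dots,h_n$ recursively by
\begin{equation}\label{eq:rec}
h_k:=F^{-1}\Big(g_k+\omega\sum_{j<k}\psi(h_j)\Big),
\end{equation}
and let $w_c:=\inf\{w\ge0;\ \omega\psi(h_k)>g_k-g_{k+1}\text{ for some }k<n\}\in(0,\infty)$.

\begin{theorem}[Critical Peer Weight]\label{th:critical}
For this population:
\begin{itemize}
\item[(i)] If $w<w_c$, then $(T_{h_1},\dots,T_{h_n})$ is an equilibrium with $n$ distinct retirement dates.
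\item[(ii)] If $w>w_c$, there is $k$ such that $\tau_k=\tau_{k+1}$ a.s. in every equilibrium, and there is a continuum of equilibria.
\item[(iii)] If $g_1,\dots,g_n$ are equally spaced, then
\[
w_c=\frac{g_1-g_n}{r\,\psi(F^{-1}(g_1))}.
\]
For $w>w_c$, all $n$ investors then retire at the same instant in every equilibrium.
\end{itemize}
\end{theorem}

The critical weight in (iii) does not depend on $n$, although each pairwise weight is of order $1/n$. As an illustration, take the baseline of BHZ: $\rho=0.8$, $\xi=0.5$, $\alpha=1$, $\beta=1.5$, $r=2$ and $\ell=1.5$. If $p$ ranges from $0.45$ to $0.40$ with equally spaced $g_k$, then $g_1\approx0.73$, $g_n\approx0.63$, $h_1\approx0.325$ and $w_c\approx0.2$.

We end with the effect of a wave on portfolios. This result allows general heterogeneity.

\begin{corollary}[Amplification]\label{cor:sale}
In the setting of Section~\ref{sec:ex}, consider an equilibrium in which all investors retire at $T_h$, with $h<1$. Let $\mathbf g:=(g_1,\dots,g_n)^\top$. At time $T_h$, the portfolio $\theta^i$ falls by $\Delta_i(\sigma\sigma^\top)^{-1}\mu$, where
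\[
\Delta_i=\frac{m}{1-h^m}\big[(I-\bw)^{-1}\mathbf g\big]_i+\frac{r_i}{\rho+\xi}\Big(\frac{m\ln(1/h)}{1-h^m}-1\Big)>0 .
\]
\end{corollary}

The vector $(I-\bw)^{-1}\mathbf g$ is a weighted Katz--Bonacich centrality \citep{BCZ06}, and it vanishes without a cost gap. If all rows of $\bw$ sum to $w$, then $\Delta_i\ge m\min_jg_j/(1-w)$.

\section{Conclusion}\label{sec:conc}
Under the stated assumptions, investors who manage shortfall against one another's earnings have a pure-strategy equilibrium on every network of spectral radius below one. In the explicit setting, the rise of the shortfall cost at retirement decides whether peers affect retirement at all. When it is present, it can force different investors to retire and sell risky assets at the same instant.

Three restrictions remain. If $(\bm A_r)$ fails, or if peers enter the benchmark net of their consumption, our monotonicity argument does not apply and we do not know whether an equilibrium exists. Asset prices are also exogenous here. It would be interesting to see whether market clearing breaks up the waves.

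\newpage
\section*{Electronic Companion: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}

\noindent{\bf Preliminaries.}\quad
We use the strong Markov property in the following form. Given $\F_T$, on $\{T<\infty\}$, the shifted path is a Brownian motion, and $\tau-T$ is a stopping time of that path for every stopping time $\tau\ge T$.

By time reversal, $-\ln R$ at an independent exponential time of rate $\rho$ has the law of the running maximum of $-\ln\eta$ at that time. Since $e^{-\rho t}\eta_t^{-\rho/\xi}$ is a martingale, this law is exponential with rate $\rho/\xi>q-1$. Also $R\le\eta\le aR\le a$ on $[0,S(a)]$ for $a\ge1$. Hence
\begin{equation}\label{ec:int}
\Upsilon:=\int_0^\infty e^{-\rho t}(1+Z_t+R_t^{1-q})dt\in L^1,\qquad
\int_0^{S(a)}H_t(1+Z_t+\eta_t^{-q})dt\le a\Upsilon .
\end{equation}
Since $yR\le Y^\tau\le\beta$, the integral defining $\tilde J$ and $\int_0^\infty e^{-\rho t}Y^\tau_t|f_t|dt$ are bounded by multiples of $\Upsilon$.

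Let $\mathbb Q$ be the law under which $\hat W$ is a Brownian motion; its density process is $H$. Under $\mathbb Q$, the process $\ln\eta$ has drift $\rho+\xi$ and variance rate $2\xi$, and $\E^{\mathbb Q}[\eta_t^{-q}]=e^{-q\delta t}$. Wald's identity and the strong Markov property give
\begin{equation}\label{ec:pv}
\E\int_0^{S(a)}H_t\,dt=\frac{\ln a}{\rho+\xi},\qquad
\E\int_0^{S(a)}H_t\eta_t^{-q}\,dt=\frac{1-a^{-q}}{q\delta}.
\end{equation}
In particular, $\phi(y)=\E\int_0^{S(\alpha/y)}H_t((y\eta_t)^{-q}-r)dt$.

By \citet{Tay75}, $\ln M_{T_h}$ is exponential with rate $\nu(h)$ under $\mathbb Q$. At $T=T_h\wedge S(\beta/\alpha)$ we have $\ln\eta_T=\ln M_T+\one_{\{T=T_h\}}\ln h$. The $\mathbb Q$-mean of this variable is $(1-(\alpha/\beta)^{\nu(h)})(1/\nu(h)+\ln h)$, so Wald's identity gives \eqref{eq:psi}.

\pf{Lemma~\ref{lem:budget}}
Put $\hat Y_t:=e^{-\rho t}Y^\tau_t=D^\tau_tH_t$, and note that $Y^\tau\le\kappa$.

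(i) We may assume that the expected shortfall cost is finite. By \eqref{eq:X} and It\^o's formula,
\begin{equation}\label{ec:ito}
\hat Y_tX_t+\int_0^t\hat Y_s(c_s+b_s)ds+\int_0^tH_sX_s|dD^\tau_s|
=xy+\int_0^{t\wedge\tau}\hat Y_sr_s\,ds+\int_0^t\hat Y_s\,dA_s+N_t
\end{equation}
for a local martingale $N$ with $N_0=0$. The left side is nonnegative, so $N$ has an integrable lower bound and is a supermartingale on $[0,\infty]$. All terms therefore converge as $t\to\infty$, and
\begin{multline}\label{ec:gap}
xy+\tilde J(y,\tau)-J=\E\int_0^\infty e^{-\rho t}\big(\tilde U(Y^\tau_t)+Y^\tau_tc_t-U(c_t)\big)dt
+\E\int_0^\infty e^{-\rho t}(\kappa_t-Y^\tau_t)dA_t\\
+\E\int_0^\infty H_tX_t|dD^\tau_t|+\E\big[\lim_{t\to\infty}\hat Y_tX_t\big]+\E[-N_\infty].
\end{multline}
All five terms are nonnegative.

(ii) \emph{Step 1: the contact set.} The set $\mathcal Z:=\{t;\ Y^\tau_t=\kappa_t\}$ is closed and predictable, and it carries $dD^\tau$. It is contained in $\{\eta=M\}$, so it has Lebesgue measure zero. Let $T$ be a stopping time. On $\{T\in\mathcal Z\}$, regularity of $\tau$ implies that $\kappa$ is constant on some interval $[T,T+\varepsilon)$. Moreover, $\eta$ exceeds $\eta_T$ immediately after $T$. Since $Y^\tau\le\kappa$, the process $D^\tau$ must decrease at once:
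\begin{equation}\label{ec:instant}
\varsigma_T=T\quad\text{a.s. on }\{T\in\mathcal Z\}.
\end{equation}

\emph{Step 2: projection.} Let $\mathcal I_t:=\int_0^t\hat Y_sf_sds$ and $C_t:=\mathcal I_{\varsigma_t}-\mathcal I_{\varsigma_0}$. The map $t\mapsto\varsigma_t$ is nondecreasing, right-continuous and locally constant off $\mathcal Z$. Thus $C$ is a right-continuous, non-adapted process of integrable variation, and $dC$ is carried by $\mathcal Z$. By \eqref{ec:instant}, $C$ a.s. does not jump at any given stopping time.

Let $C^p$ be the dual predictable projection of $C$ \citep[Chapter VI]{DM82}. It is continuous and carried by $\mathcal Z$, it satisfies $\E C^p_\infty=\E C_\infty$, and the optional projection of $C-C^p$ is a martingale. Since $D^\tau$ is constant on $[t,\varsigma_t]$, we may take $\hat YX^{y,\tau}$ to be the optional projection of $\mathcal I_{\varsigma}-\mathcal I$. Writing $X:=X^{y,\tau}$, we obtain
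\[
\hat YX=N'+C^p-\mathcal I
\]
for a Brownian martingale $N'$. In particular, $X$ is a continuous semimartingale. By \eqref{ec:instant} and the optional section theorem, $X=0$ on $\mathcal Z$, so $X\,dD^\tau=0$. Martingale representation and It\^o's formula now give a pathwise locally square-integrable $\pi^{y,\tau}$ with
\begin{equation}\label{ec:dX}
dX_t=(\pi^{y,\tau}_t)^\top d\hat W_t-f_t\,dt+dA'_t,\qquad dA'_t:=dC^p_t/\hat Y_t,\quad A'_0=0 .
\end{equation}

\emph{Step 3: signs.} If $Y^\tau_t>\alpha$, the investor is retired, so $f\ge0$ after $t$ and $X_t\ge0$. Otherwise let $T$ be the first time after $t$ at which $D^\tau_t\eta$ exceeds $\alpha$. Then $T\le\varsigma_t$. On $[t,T]$ we have $f\ge(D^\tau_t\eta)^{-q}-r$, because $b\ge\hat rZ$. If $T<\varsigma_t$, then $\tau\le T$, so $f\ge0$ on $[T,\varsigma_t]$. By \eqref{ec:pv}, $X_t\ge\phi(Y^\tau_t)\ge0$.

Since $X\ge0$, Tanaka's formula gives $\one_{\{X=0\}}dX=\frac12d\Lambda$, where $\Lambda$ is the local time of $X$ at zero. The set $\mathcal Z\subset\{X=0\}$ is Lebesgue-null and carries $dA'$. Hence $dA'=\one_{\mathcal Z}\,dX=\frac12\one_{\mathcal Z}\,d\Lambda\ge0$. By Skorokhod's lemma, \eqref{ec:dX} is the reflected equation \eqref{eq:X}, and $A'=A-A_0$. Finally,
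\[
\E\int_0^\infty e^{-\rho t}\kappa_t\,dA_t=\E C^p_\infty=\E\mathcal I_\infty-y\chi(y,\tau).
\]
Substituting this and $U(c)=\tilde U(Y^\tau)+Y^\tau c$ into \eqref{eq:J} gives $J=xy+\tilde J(y,\tau)$.

(iii) We have $\varsigma_0=S(\alpha/y)$ if $\tau>S(\alpha/y)$, and $\varsigma_0=S(\beta/y)$ otherwise. If $y=\alpha$, regularity gives $\varsigma_0=S(1)=0$, so $\chi=0$. If $y<\alpha$, then $\chi\ge\phi(y)>0$.

For continuity we may pass to a.s. convergent subsequences. The map $S$ is a.s. continuous, in $[0,\infty]$, at each fixed level. If $\alpha<\beta$, regularity excludes $\tau=S(\alpha/y)<\infty$. Hence $\varsigma_0$ converges a.s. Since $Y^\tau=y\eta$ on $[0,\varsigma_0]$, dominated convergence applies by \eqref{ec:int}. \hfill$\Box$

\pf{Lemma~\ref{lem:rep}}
For $u\le y$, the inequalities $D^\tau_t<u\le D^0_t$ hold if and only if $S(\alpha/u)<\tau$ and $S(\alpha/u)<t\le S(\beta/u)$. The derivative of $u\mapsto\tilde U(u\eta_t)-b_tu\eta_t$ is $-\eta_t((u\eta_t)^{-q}+b_t)$. Tonelli's theorem gives the first equality in \eqref{eq:rep}. The substitution $u'=uM_t$ gives
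\[
\int_0^\alpha\Xi(u)du\le\int_0^\infty e^{-\rho t}\int_\alpha^\beta R_t\big((u'R_t)^{-q}+b_t\big)du'\,dt\le\text{const}\cdot\Upsilon,
\]
which yields the bound on the variation. By \eqref{ec:pv}, $\E[\Xi(u)\mid\F_T]=H_T\Gamma_T$ on $\{T<\infty\}$ for $T=S(\alpha/u)=\inf\{t;\ D_t<u\}$. Integrating in $u$ and using $H_t|dD_t|=e^{-\rho t}dL_t$ gives the second equality. \hfill$\Box$

\medskip
We record two pathwise properties of $K=K(y,\bt)$.
\begin{itemize}
\item[(M)] If $y\le y'$ and $\bt\le\bt'$, then $K(y',\bt')-K(y,\bt)$ is nondecreasing in time. Indeed, $Y$ increases with $y$, while $\Xi$ is nonnegative, independent of $y$ and nondecreasing in $\bt$.
\item[(S)] For finite $T$, the increment $K_{T+t}-K_T$ equals $e^{-\rho T}K_t(Y_T,(\bt-T)^+)$, evaluated on the path $\Theta_T\omega$ with the index started at $Z_T$. This follows from the substitution $u'=u\eta_T$.
\end{itemize}
We also use a comparison principle. Suppose that $K'-K$ is nondecreasing after a stopping time $T$. Let $\tau$ maximize $\E K_\tau$ over all stopping times, and let $\tau'$ maximize $\E K'_{\tau'}$ over stopping times $\tau'\ge T$. Then
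\begin{equation}\label{ec:comp}
0\le\E[K_\tau-K_{\tau\wedge\tau'}]=\E[K_{\tau\vee\tau'}-K_{\tau'}]\le\E[K'_{\tau\vee\tau'}-K'_{\tau'}]\le0 .
\end{equation}
So $\tau\wedge\tau'$ is a maximizer for $K$ and $\tau\vee\tau'$ is a maximizer for $K'$.

\pf{Lemma~\ref{lem:BR}}
(i) By dominated convergence, $\E K_\tau$ is jointly continuous in $(y,\bt,\tau)$ under a.s. convergence. This gives the closed graph. Since $K_{\tau\vee\tau'}+K_{\tau\wedge\tau'}=K_\tau+K_{\tau'}$, the maximum and the minimum of an $\varepsilon$-optimal and an $\varepsilon'$-optimal time are $(\varepsilon+\varepsilon')$-optimal. If $\tau^k$ is $2^{-k}$-optimal, then $\limsup_k\tau^k$ is therefore optimal. The maximizers form a lattice that is closed under monotone limits, so it contains its essential infimum and supremum. Monotonicity follows from (M) and \eqref{ec:comp} with $T=0$.

(ii) By \eqref{eq:Gamma}, $\Gamma\ge g+\hat gZ$, where $g>0$ and $\hat g>0$ is a constant. Let $\iota_s:=e^{-\rho s}\min_{t\le s}Z_t/z$, reading $Z_t/z$ as $1$ if $z=0$. By \eqref{eq:rep}, on $\{\tau<\infty,\ Y_\tau>h\alpha\}$ the conditional gain from postponing retirement by $s$ is at least
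\[
e^{-\rho\tau}\Big(\alpha(g+\hat gZ_\tau)\,\E[\iota_s\ln^+(hM_s)]-(\ell+\hat\ell Z_\tau)s\Big).
\]
By Brownian scaling and Fatou's lemma, $\E[\iota_s\ln M_s]/s\to\infty$ as $s\downarrow0$. Choose $s$, and then $h=h^*<1$, so that $\alpha\E[\iota_s\ln^+(hM_s)]>s\max\{\ell/g,\hat\ell/\hat g\}$. The gain is then positive, so the event is null for optimal $\tau$. \hfill$\Box$

\pf{Theorem~\ref{th:cont}}
\emph{Step 1: extremal equilibria.} Iterate $\Phi^-(\by,\cdot)$ from the profile $0$, and $\Phi^+(\by,\cdot)$ from the profile $\infty$. By Lemma~\ref{lem:BR}(i), the two sequences are monotone, they enclose every dual equilibrium, and their limits $\bt^-(\by)$ and $\bt^+(\by)$ are dual equilibria. Each iterate is nondecreasing in $\by$, and so are the limits.

\emph{Step 2: restarting the game.} Let $\by\le\by'\le e^\varepsilon\by$, and write $T:=\zeta_\varepsilon$ and $\Theta:=\Theta_T$. Expressions of the form $T+\tau\circ\Theta$ are infinite on $\{T=\infty\}$. We claim that, for any two profiles,
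\begin{equation}\label{ec:claim}
\bt'\le T+\bt\circ\Theta\quad\Longrightarrow\quad\Phi^\pm_i(y'_i,\bt')\le T+\Phi^\pm_i(y_i,\bt)\circ\Theta .
\end{equation}
Let $K:=K^i(y'_i,\bt')$ and $K'_{T+t}:=e^{-\rho_iT}K^i_t(y_i,\bt)\circ\Theta$, with $K':=0$ on $\{T=\infty\}$. On $\{T<\infty\}$ we have $Z_T=z$, and the dual process started at $y_i'$ satisfies $Y^i_T\le y'_i\eta^i_T\le y_i$. By (S) and (M), $K'-K$ is nondecreasing after $T$.

By the strong Markov property, a time $\tau\ge T$ maximizes $\E K'_\tau$ exactly when, for almost every past with $T<\infty$, the shifted time $\tau-T$ belongs to $\mathcal B_i(y_i,\bt)$. The least and greatest such maximizers are therefore $T+\Phi^\pm_i(y_i,\bt)\circ\Theta$. Now \eqref{ec:comp} proves \eqref{ec:claim}.

The premise of \eqref{ec:claim} holds for $\bt=\bt'=0$ and for $\bt=\bt'=\infty$. Induction along the iterations of Step 1 gives
\[
\bt^\pm(\by)\le\bt^\pm(\by')\le T+\bt^\pm(\by)\circ\Theta .
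\]
Hence $\E e^{-\tau_i^\pm(\by')}\ge\E e^{-T}\,\E e^{-\tau_i^\pm(\by)}$, which is enough for \eqref{eq:modulus} when the multipliers are ordered. For general multipliers, apply this to $\by\wedge\by'$ and $\by\vee\by'$.

\emph{Step 3: $\zeta_\varepsilon\to0$.} It suffices to show that a.s. there are arbitrarily small $t$ with $Z_t=z$ and $e^{\bar\rho t}H_t<1$. This is clear if $z=0$. If $z>0$, let $\vartheta^\perp\ne0$ be the component of $-\vartheta$ orthogonal to $\gamma$. On $\{Z_t=z\}$ we have $\ln(e^{\bar\rho t}H_t)=(\vartheta^\perp)^\top W_t+c_0t$ for a constant $c_0$. The times $t_k:=1\wedge\inf\{t\ge1/k;\ Z_t=z\}$ tend to zero a.s. and are independent of $(\vartheta^\perp)^\top W$. Hence $\Px(Z_{t_k}=z,\ e^{\bar\rho t_k}H_{t_k}<1)\to1/2$. The required event has probability at least $1/2$, and so probability one by Blumenthal's law. \hfill$\Box$

\pf{Theorem~\ref{th:duality}}
Sufficiency follows from Lemma~\ref{lem:budget}(i)--(ii) and Lemma~\ref{lem:BR}(ii). For necessity, fix $i$ and her peers' strategies. By \eqref{eq:pib}, she can choose $\pi$ freely. Let $\tilde v(y):=\max_\tau\tilde J(y,\tau)$.

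\emph{Step 1: there is $y$ with $\sup J=xy+\tilde v(y)$.} If $x=0$, take $y=\alpha$ and use Lemma~\ref{lem:budget}. If $x>0$, let $y$ be the supremum of those $y'$ with $\chi(y',\Phi^-(y'))\ge x$. All small $y'$ qualify, because $\chi\ge\phi$. By Lemmas~\ref{lem:BR} and \ref{lem:budget}(iii), a monotone limit from the left gives $\tau'\in\mathcal B(y)$ with $\chi(y,\tau')\ge x$. In particular $y<\alpha$. A monotone limit from the right gives $\tau''\in\mathcal B(y)$ with $\chi(y,\tau'')\le x$. If either inequality is an equality, Lemma~\ref{lem:budget}(ii) completes the step.

Otherwise $\chi(y,\tau''\vee\varepsilon)<x<\chi(y,\tau'\vee\varepsilon)$ for small $\varepsilon>0$. Let $\tau^\varepsilon$ equal $\tau'\vee\varepsilon$ on $\{W^1_\varepsilon\le a\}$ and $\tau''\vee\varepsilon$ elsewhere. By the intermediate value theorem, we can choose $a$ so that $\chi(y,\tau^\varepsilon)=x$. This time is regular, since $Y_\varepsilon<\alpha$ a.s. Hence $\sup J\ge xy+\tilde J(y,\tau^\varepsilon)$. The dual payoffs of $\tau^\varepsilon$ and of the opposite mixture are each at most $\tilde v(y)$. Their sum is $\tilde J(y,\tau'\vee\varepsilon)+\tilde J(y,\tau''\vee\varepsilon)$, which tends to $2\tilde v(y)$. So $\tilde J(y,\tau^\varepsilon)\to\tilde v(y)$.

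\emph{Step 2: form of a best response.} Let $(\tau,\theta,c)$ be optimal, and take $y$ from Step 1. Then $\tau\in\mathcal B(y)$, so $\tau$ is regular, and all five terms in \eqref{ec:gap} vanish. Thus $c=(Y^\tau)^{-q}$, the measure $dA$ is carried by $\mathcal Z$, and $X=0$ on the support of $dD^\tau$. Also $\hat Y_tX_t\to0$, and $N$ is a martingale on $[0,\infty]$.

Fix $t$. By \eqref{ec:instant}, $\varsigma_t$ is a.s. the first point of $\mathcal Z$ in $[t,\infty)$, or infinite if there is none. So $A$ is constant on $[t,\varsigma_t]$, and $\hat YX$ vanishes at $\varsigma_t$. Optional sampling in \eqref{ec:ito} between $t$ and $\varsigma_t$ gives $X_t=X_t^{y,\tau}$. Taking $t=0$ gives (b), and comparing martingale parts gives (c). \hfill$\Box$

\pf{Theorem~\ref{th:exist}}
(i) Choose $\underline y_i\in(0,\alpha_i)$ with $\phi_i(\underline y_i)\ge x_i$. On the box $\prod_i[\underline y_i,\alpha_i]$ consider the functions $\by\mapsto\chi_i(y_i,\bt^-(\by))-x_i$. They are continuous by Theorem~\ref{th:cont}, Lemma~\ref{lem:BR}(ii) and Lemma~\ref{lem:budget}(iii). The $i$th function is nonnegative on the face $y_i=\underline y_i$ and equals $-x_i\le0$ on the face $y_i=\alpha_i$. By the Poincar\'e--Miranda theorem \citep{Kul97}, continuous functions with these signs have a common zero. This gives (a) and (b) of Theorem~\ref{th:duality}. Since $I-\bw$ is invertible, \eqref{eq:pib} can be solved for portfolios $\theta^1,\dots,\theta^n$ that satisfy (c).

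(ii) By the Perron--Frobenius theorem, there is a nonzero $u\ge0$ with $u^\top\bw=u^\top$. The earnings $G^j$ then cancel in the sum
\[
\bar X_t:=\sum_iu_i(X^i_t+\lambda_iZ_t)=\text{const}+\sum_iu_i\Big(A^i_t-\int_0^tc^i_s\,ds\Big).
\]
Suppose that an equilibrium exists. By Theorem~\ref{th:duality}, Lemma~\ref{lem:budget}(ii) applies to it. Almost surely $\eta^i_1<M^i_1$ for all $i$. Given $\F_1$, for each $\varepsilon\in(0,1)$ there is positive probability that $\eta^i<M^i$ on $[1,2]$ and $\eta^i_2\le\varepsilon$ for all $i$. On this event no $A^i$ increases during $[1,2]$, so
$\bar X_1\ge\bar X_2\ge\sum_iu_i\phi_i(\alpha_i\varepsilon)$.
Letting $\varepsilon\downarrow0$ gives $\bar X_1=\infty$ a.s., a contradiction. \hfill$\Box$

\medskip
The remaining proofs use the following consequence of \eqref{eq:Gamma} and \eqref{eq:psi}, for investors with equal discount rates.
\begin{itemize}
\item[(R)] Investor $j$ contributes nothing to $\Gamma^i_t$ for $t\ge\tau_j$. Suppose that $Y^j_{\tau_j}\le h\alpha_j$ on $\{\tau_j<\infty\}$. At times $t<\tau_j$ with $Y^j_t=\alpha_j$, she then contributes at least $w_{ij}r_j\psi_i(h)$. Equality holds if $z=0$ and $\tau_j=T_h$.
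\end{itemize}
Indeed, at any such stopping time $T$ we have $Y^j_{T+s}=\alpha_jR_s\circ\Theta_T$, so $\tau_j\ge T+T_h\circ\Theta_T$. The optional section theorem extends the conclusion to all such times.

\pf{Theorem~\ref{th:lock}}
If $X^i_t=0$ for some $t\le\tau_i$, then $Y^i_t=\alpha$ by Lemma~\ref{lem:budget}(ii). It therefore suffices to show that
\[
\mathcal E:=\{\tau_i<\tau_j,\ y_iM_{\tau_i}\ge\alpha\}\in\F_{\tau_i\wedge\tau_j}
\]
is null. On $\mathcal E$, after $\tau_i$, we have $Y^i=\alpha R\ge Y^j$ and $dL^i\ge dL^j$. Neither investor gains in her dual problem by adopting the other's retirement time on $\mathcal E$. Subtracting these two inequalities in \eqref{eq:rep} gives
\[
0\ge\E\Big[\one_{\mathcal E}\int_{\tau_i}^{\tau_j}e^{-\rho t}(\Gamma^i_t-\Gamma^j_t)\,dL^j_t\Big].
\]
The index and third parties contribute equally to $\Gamma^i$ and $\Gamma^j$. By (R), $\Gamma^i-\Gamma^j\ge g_i-g_j+w_{ij}r\psi(h)>0$ on $[\tau_i,\tau_j)$ wherever $L^j$ increases. Hence $L^j$ is constant on $[\tau_i,\tau_j]$ a.s. on $\mathcal E$.

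Let $P^0(y,z')\ge0$ be the value of maximizing $\E\int_0^\tau e^{-\rho t}(r_tY_t-\ell_t)dt$ from $(Y_0,Z_0)=(y,z')$. The set $\{P^0>0\}$ is a countable union of relatively open sets, on each of which a single stopping rule is profitable. Since $\Gamma^i\ge0$ and $\tau_i$ is optimal, $P^0(Y^i_{\tau_i},Z_{\tau_i})=0$ a.s. on $\{\tau_i<\infty\}$.

Suppose that $\Px(\mathcal E)>0$, and let $T:=\tau_i+\zeta_\varepsilon\circ\Theta_{\tau_i}$. For small $\varepsilon>0$, the event $\mathcal E':=\mathcal E\cap\{T<\tau_j\}$ has positive probability. On it, $Z_T=Z_{\tau_i}$ and $Y^j_T<Y^i_{\tau_i}$. Restarting $Y^j$ at time $T$ from the higher value $Y^i_{\tau_i}$ strictly increases the integral below, so
\[
\E\Big[\one_{\mathcal E'}\int_T^{\tau_j}e^{-\rho t}(r_tY^j_t-\ell_t)dt\Big]
<\E\big[\one_{\mathcal E'}e^{-\rho T}P^0(Y^i_{\tau_i},Z_{\tau_i})\big]=0 .
\]
As $L^j$ is constant on $[T,\tau_j]$, investor $j$ gains by retiring at $T$ on $\mathcal E'$. This is a contradiction. \hfill$\Box$

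\pf{Theorem~\ref{th:threshold}}
Fix $i$ and write $l:=\ell/\alpha$. Here $L=\alpha\ln M$, so by \eqref{eq:rep} the investor maximizes
\begin{equation}\label{ec:red}
\E\int_0^\tau e^{-\rho t}\big((rR_t-l)dt+\Gamma_t\,d\ln M_t\big).
\end{equation}
For $h\le\hat h$ with $F(h)\ge0$, define $P_h:=0$ on $(0,h]$ and
\[
P_h(y):=\frac{y}{\rho+\xi}\int_h^y\frac{l-rs}{s^2}\Big(1-\frac{s^m}{y^m}\Big)ds,\qquad h\le y\le1 .
\]
Differentiation shows that $P_h$ is $C^1$, that $\xi y^2P_h''+\rho yP_h'-\rho P_h=l-ry$ on $(h,1)$, and that
\[
P_h'(1)=\frac1{\rho+\xi}\int_h^1\frac{l-rs}{s^2}\Big(1+\frac\rho\xi s^m\Big)ds=F(h).
\]
The last identity holds for all $h\in(0,1]$ and gives the stated monotonicity of $F$. The derivative $P_h'$ satisfies $\xi y^2P_h'''+(\rho+2\xi)yP_h''=-r<0$, so it has no local minimum in $(h,1)$. It is nonnegative at both ends, and hence $P_h>0$ on $(h,1]$. For stopping times $T\le\tau$, It\^o's formula gives
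\begin{multline}\label{ec:ver}
\E\int_T^\tau e^{-\rho t}\big((rR_t-l)dt+F(h)\,d\ln M_t\big)\\
=\E\Big[e^{-\rho T}P_h(R_T)-e^{-\rho\tau}P_h(R_\tau)-\int_T^\tau e^{-\rho t}(l-rR_t)\one_{\{R_t<h\}}dt\Big].
\end{multline}
We have $l-rR>0$ on $\{R<h\}$. The time $T_h$ is a.s. finite, and $R$ falls below $h$ immediately after it. So $T_h$ is the unique maximizer of \eqref{ec:red} when $\Gamma$ is replaced by the constant $F(h)$.

Now let the peers use thresholds $h_j\in[0,1]$, with $T_0=\infty$. The two outer expressions in \eqref{eq:thr} are the left and right limits of a bounded, nonnegative, nondecreasing function of $h_i$. Hence exactly one $h_i\in(0,\hat h_i]$ satisfies \eqref{eq:thr}. By (R), on $\{R=1\}$ we have $\Gamma^i\ge F_i(h_i)$ before $T_{h_i}$, and $\Gamma^i\le F_i(h_i)$ afterwards. A deviation from $T_{h_i}$ thus loses at least as much as in the constant problem. So $T_{h_i}$ is the unique best response, which proves the first claim.

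The iterations that define $\bt^\pm$ therefore consist of threshold profiles. After one step the thresholds are bounded away from zero, and $h\mapsto T_h$ is a.s. continuous at each fixed $h\in(0,1]$. So the limits are threshold profiles. Finally, the equilibrium payoff $\max_\tau\tilde J_i(\alpha_i,\tau)$ is nonincreasing in $b^i$, and hence in the peers' retirement times. \hfill$\Box$

\pf{Theorem~\ref{th:dichotomy}}
(i) Here $\Gamma^i\equiv0$, so $T_{F_i^{-1}(0)}$ is the unique best response to every profile. For $h<1$, the ratio $F_i(h)/r_i$ is a strictly increasing function of $\ell_i/(\alpha_ir_i)$, and this function is the same for all investors.

(ii) The criterion is \eqref{eq:thr}; note that $F(h)\ge g>0$ forces $h<\hat h$. Since $\psi(F^{-1}(g))>0$, it holds on an interval to the left of $F^{-1}(g)$. As $\beta\to\infty$, the constant $g$ stays bounded and $\psi(h)\to((h^{-m}-1)/m+\ln h)/(\rho+\xi)$. As $h\downarrow0$, this limit grows like $h^{-m}$ with $m>1$, whereas $F(h)$ grows like $h^{-1}$. The last claim follows.

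(iii) Symbols without an index refer to the population in (ii). Choose $\varepsilon_0>0$ so small that the constant problem with data $(r,\,l-2\varepsilon_0,\,\Gamma\equiv g/2)$ has a threshold $h'\in(F^{-1}(g),1)$. For nearby populations, $F_i^{-1}(g_i)\le h'$. Since $\Gamma^i\ge g_i$, identity \eqref{ec:ver} shows that continuing is strictly profitable whenever $R>F_i^{-1}(g_i)$. Every equilibrium therefore has $R_{\tau_i}\le h'$ and $\tau_i>0$ for all $i$. Retirement times are finite by Theorem~\ref{th:threshold}.

Fix $i\ne j$ and $\varepsilon\le\varepsilon_0$, and set $c_1:=wr\psi(h')/(2(n-1))>0$. In a small enough neighborhood, the following bounds hold in every equilibrium:
\begin{itemize}
\item every running reward $r_kR-\ell_k/\alpha_k$ is within $\varepsilon$ of $rR-l$;
\item $\Gamma^j\le c_2$, for a constant $c_2$ that depends only on the population in (ii);
\item $\Gamma^i-\Gamma^j\ge c_1$ on $[\tau_i,\tau_j)\cap\{R=1\}$.
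\end{itemize}
The last bound follows from (R) and \eqref{ec:pv}. Indeed, changing the horizon in \eqref{eq:Gamma} from $S(\beta_i/\alpha_i)$ to $S(\beta_j/\alpha_j)$ changes the price of any flow bounded by one by at most $|\ln(\beta_i/\alpha_i)-\ln(\beta_j/\alpha_j)|/(\rho+\xi)$. So the contributions of third parties to $\Gamma^i$ and $\Gamma^j$ are uniformly close.

Let $a_1:=\E\int_{\tau_i}^{\tau_i\vee\tau_j}e^{-\rho t}dt$ and $a_2:=\E\int_{\tau_i}^{\tau_i\vee\tau_j}e^{-\rho t}d\ln M_t$. Since $R_{\tau_i}\le h'$, identity \eqref{ec:ver} for the auxiliary data gives
\[
\E\int_{\tau_i}^{\tau_i\vee\tau_j}e^{-\rho t}(rR_t-l)dt\le-2\varepsilon_0a_1 .
\]
The payoff \eqref{ec:red} of investor $j$ over this interval is nonnegative, so $\varepsilon_0a_1\le c_2a_2$. That of investor $i$ is nonpositive. Subtracting the two gives
\[
0\ge c_1a_2-2\varepsilon a_1\ge(c_1\varepsilon_0/c_2-2\varepsilon)a_1 .
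\]
If $\varepsilon<c_1\varepsilon_0/(2c_2)$, then $a_1=0$, that is, $\tau_j\le\tau_i$ a.s. This holds for all pairs. \hfill$\Box$

\pf{Theorem~\ref{th:critical}}
By induction on $k$, each $h_k$ is continuous and nonincreasing in $w$. So $\omega\psi(h_k)$ is continuous and increases strictly from $0$ to $\infty$. Also
\begin{equation}\label{ec:diff}
F(h_k)-F(h_{k+1})=g_k-g_{k+1}-\omega\psi(h_k).
\end{equation}

(i) If $w<w_c$, then \eqref{ec:diff} gives $h_1<\dots<h_n$, and \eqref{eq:rec} is \eqref{eq:thr}.

(ii) Let $k$ be the first index at which \eqref{ec:diff} is negative, so that $h_1\le\dots\le h_k$. Take any equilibrium. Theorem~\ref{th:lock} gives $\tau_1\ge\dots\ge\tau_n$. We show by induction that $R_{\tau_i}\le h_i$ for $i\le k$.

On $\{R_{\tau_i}>h_i\}$, every investor $j<i$ keeps working until $R$ next falls to $h_i$, because $\tau_j\ge\tau_i$ and $R_{\tau_j}\le h_j\le h_i$. During this period, (R) gives $\Gamma^i\ge g_i+\omega\sum_{j<i}\psi(h_j)=F(h_i)$ on $\{R=1\}$. By \eqref{ec:ver}, working through the period raises \eqref{ec:red} by at least $\E[e^{-\rho\tau_i}P_{h_i}(R_{\tau_i})]$. The event is therefore null. Theorem~\ref{th:lock}, with $(i,j,h)=(k+1,k,h_k)$, now gives $\tau_k\le\tau_{k+1}$, so the two times are equal.

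To construct a continuum of equilibria, let $a\le k$ be the first index with $h_a=h_k$, and take $h'$ slightly below $h_k$. Write $\gamma_i:=g_i+\omega\sum_{j<i}\psi(h'_j)$ and define
\[
h'_i:=h_i\ \ (i<a),\qquad h'_i:=h'\ \ (a\le i\le k+1),\qquad h'_i:=\max\{h'_{i-1},F^{-1}(\gamma_i)\}\ \ (i>k+1).
\]
This sequence is nondecreasing. On a maximal block $\{i_0,\dots,i_1\}$ of equal thresholds, \eqref{eq:thr} reduces to $\gamma_{i_0}\le F(h'_{i_0})\le\gamma_{i_1}$.

The left inequality is an equality unless $i_0=a$, in which case $\gamma_a=F(h_k)\le F(h')$. The right inequality holds by construction unless $i_1=k+1$. In that case $\gamma_{k+1}\ge F(h_{k+1})>F(h')$ for $h'$ close to $h_k$. So each such $h'$ gives an equilibrium.

(iii) Let $w_1$ denote the displayed value. If $w\le w_1$, induction in \eqref{ec:diff} shows that $h_1\le h_2\le\cdots$ and $\omega\psi(h_k)\le\omega\psi(h_1)\le g_k-g_{k+1}$ for all $k$. If $w>w_1$, then $\omega\psi(h_1)>g_k-g_{k+1}$ for all $k$. Hence $w_c=w_1$.

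For $w>w_c$, every equilibrium has $R_{\tau_1}\le h_1$. Theorem~\ref{th:lock} gives $\tau_2=\tau_1$, and so $R_{\tau_2}\le h_1$. Repeating the argument gives $\tau_1=\dots=\tau_n$. \hfill$\Box$

\pf{Corollary~\ref{cor:sale}}
For $y\in[h,1]$, let $u(y)$ be the $\mathbb Q$-probability that $y\eta$ leaves $(h,1)$ through $1$, and let $v(y)$ be its mean exit time under $\mathbb Q$. Since $\eta^{-m}$ is a $\mathbb Q$-martingale,
\[
u(y)=\frac{h^{-m}-y^{-m}}{h^{-m}-1},\qquad v(y)=\frac{(1-u(y))\ln h-\ln y}{\rho+\xi}.
\]
With $\mathbf r:=(r_1,\dots,r_n)^\top$, formulas \eqref{eq:cand} and \eqref{ec:pv} give
\[
X^i_t=\frac{(Y^{i,T_h}_t)^{-q_i}-\beta_i^{-q_i}}{q_i\delta_i}
-\one_{\{t<T_h\}}\Big(g_i\,u(R_t)+[(I-\bw)\mathbf r]_i\,v(R_t)\Big).
\]
The martingale part of $dR$ is $-R\,\vartheta^\top dW$. At $T_h$, the process $\pi^i$ therefore falls by
\[
\big(g_i\,hu'(h)+[(I-\bw)\mathbf r]_i\,hv'(h)\big)\vartheta .
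\]
Here $hu'(h)=m/(1-h^m)$ and $(\rho+\xi)\,hv'(h)=m\ln(1/h)/(1-h^m)-1>0$. Solving \eqref{eq:pib} for the portfolios, and using $(\sigma^\top)^{-1}\vartheta=(\sigma\sigma^\top)^{-1}\mu$, gives the formula. \hfill$\Box$

\end{document}
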